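\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}

\begin{document}
\title{The Price of Separation in Rate-Distortion-Based Secrecy with Applications to Multimode Fiber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice sends a finite-alphabet i.i.d.\ source over a known memoryless broadcast channel. Bob must reproduce it within a given distortion. Eve sees her own channel output and the past of the source, and her distortion is to be kept high. We determine exactly the largest factor, over all such sources and all distortion measures, by which joint source-channel coding can exceed the rate of separate coding. The answer is a single-letter formula that holds for every finite-alphabet channel and for every multiple-input-multiple-output Gaussian channel with an input covariance constraint. It gives a necessary and sufficient condition for separation to be optimal for all sources and distortion measures. For binary inputs, the condition is that one receiver be a degraded version of the other. For finite-alphabet channels the factor can be infinite. For Gaussian channels it is at most two, this constant is sharp, and the factor is one exactly when an explicit matrix inequality holds. The fixed multimode fiber channel with the identity covariance constraint satisfies this inequality whether or not it is degraded, so we obtain its complete lossy rate-distortion region.
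\end{abstract}

\section{Introduction}
Multimode fiber (MMF) carries many spatial channels in one core \cite{winzer}, and light coupled out of the fiber gives a wiretapper a mixture of them. Song, Soljanin, Cuff, Poor and Guan \cite{song} modeled the tapped fiber as a multiple-input-multiple-output (MIMO) Gaussian broadcast channel and measured secrecy by the distortion of the wiretapper's estimate. For a wiretapper who also learns the past source symbols, they gave an achievable region when the legitimate receiver decodes losslessly. They posed lossy reconstruction as an open problem.

Their scheme is \emph{separate}: the source is turned into a digital message, and a channel code delivers that message reliably. A \emph{joint} code is any map from source sequences to channel inputs, including analog and hybrid maps. Without an eavesdropper, the two classes achieve the same rates. With an eavesdropper, channel noise can shape her uncertainty in ways that a digital message may be unable to copy. Song, Cuff and Poor \cite{hybrid} found hybrid codes that outperform a separate scheme of the type used in \cite{song}. It is therefore natural to ask on which channels separation is optimal, and how much it loses on the others.

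Earlier separation theorems concern other measures of secrecy or other channels. Yamamoto \cite{yamamoto}, Merhav \cite{merhav}, and Villard, Piantanida and Shamai \cite{villard} treat equivocation under degraded or less noisy orderings, and \cite{villard} also gives a counterexample in a model with side information. Yu, Li and Li \cite{yu} treat a list-reconstruction measure. For distortion with causal disclosure of the source, Schieler and Cuff \cite{schieler} solved the noiseless channel with a shared key, while \cite{allerton}, \cite{song} and \cite{hybrid} give bounds for noisy channels.

We answer both questions in the worst case over finite-alphabet i.i.d.\ sources and distortion measures. The channel is fixed and known, and is either finite or Gaussian with a covariance constraint. We call the largest ratio between the joint and separate rates the \emph{price of separation}, and we compute it exactly. When it equals one, as for the fiber of \cite{song} with the identity covariance constraint, the rate-distortion region is determined for every source. On any Gaussian channel the optimal rate is determined within a factor of two.

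Section~\ref{sec:model} describes the models. Section~\ref{sec:bounds} gives the general theorem and its consequences for finite channels. Section~\ref{sec:mmf} treats Gaussian channels and MMF, Section~\ref{sec:num} evaluates examples, and Section~\ref{sec:conc} concludes. The longer arguments are in the appendices.

\section{System Model}\label{sec:model}
Logarithms are natural except in Section~\ref{sec:num}. We write $X-Y-Z$ for a Markov chain, $\preceq$ for the semidefinite order, and $[x]^+=\max(x,0)$. For two observations $O$ and $O'$ of a variable $X$, the notation $O\sqsupseteq O'$ means that $O'$ is a degraded version of $O$. That is, $P_{O'|X}$ is $P_{O|X}$ followed by another channel.

\subsection{Source-Channel Coding Model for a General Broadcast Channel}
A \emph{problem} consists of a source law $P_S$ and distortion measures $d_b:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$ and $d_e:\mathcal S\times\mathcal T\to[0,\infty)$, all on finite alphabets. Alice maps an i.i.d.\ sequence $S^k$, possibly at random, to the input $X^n$ of a memoryless channel $P_{YZ|X}$. Bob computes $\hat S^k$ from $Y^n$. Eve knows the code and estimates $S_j$ from $(Z^n,S^{j-1})$. A channel is \emph{finite} if its three alphabets are finite.

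\begin{defn}
A triple $(R,D_b,D_e)$ with $R>0$ is achievable if some sequence of codes with $k/n\to R$ satisfies
\begin{align*}
\limsup_{n\to\infty}\ \frac1k\sum_{j=1}^k\E\, d_b(S_j,\hat S_j)&\le D_b,\\
\liminf_{n\to\infty}\ \frac1k\sum_{j=1}^k\min_{t_j}\E\, d_e\big(S_j,t_j(Z^n,S^{j-1})\big)&\ge D_e .
\end{align*}
\end{defn}

\begin{defn}
A sequence of codes is separate if there is a message $L$, taking $e^{O(n)}$ values, such that $S^k-L-X^n$, Bob forms an estimate $\hat L$ with $\mathbb P[\hat L\ne L]\to0$, and $\hat S^k$ is a function of $\hat L$.
\end{defn}

This class includes the operationally separate codes of \cite{song,allerton}. It places no restriction on which parts of $L$ are protected.

\begin{defn}
The price of separation $\kappa$ of a channel is the infimum of the numbers $c\ge1$ with the following property: for every problem and every achievable $(R,D_b,D_e)$, the triple $(R/c,D_b,D_e)$ is achievable by separate codes. If there is no such $c$, then $\kappa=\infty$.
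\end{defn}

We will see that a finite infimum is attained. Thus $\kappa=1$ means that separation is optimal for every problem.

\subsection{Gaussian and MMF Channel Models}
A \emph{Gaussian} channel has input $X\in\mathbb C^M$ and outputs $Y=HX+N$ and $Z=H^eX+N^e$. The noises are white and circularly symmetric, with variances $\sigma_N^2$ and $\sigma_{N^e}^2$. The input satisfies
\begin{equation}\label{eq:power}
\frac1n\sum_{i=1}^n\E[X_iX_i^\dagger]\preceq Q .
\end{equation}
Define the \emph{gain matrices}
\[
A=Q^{1/2}H^\dagger HQ^{1/2}/\sigma_N^2,\qquad B=Q^{1/2}H^{e\dagger}H^eQ^{1/2}/\sigma_{N^e}^2 .
\]
After scaling the input and passing to sufficient statistics, we may assume that $Q=I$, $Y=A^{1/2}X+N$ and $Z=B^{1/2}X+N^e$, with unit noise. Of two such observations, one with a smaller gain matrix is a degraded version of the other.

In the MMF model of \cite{song}, $H$ is a multiple of a unitary matrix and $H^e$ is a multiple of $\sqrt\Phi\,\Psi^e$. Here $\Psi^e$ is unitary and $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_M)$ describes the mode-dependent loss. With the choice $Q=I$ made there,
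\begin{equation}\label{eq:mmf}
A=\mathrm{SNR}\cdot I,\qquad B=\mathrm{SNR}^e\,\Psi^{e\dagger}\Phi\Psi^e .
\end{equation}

\section{Theoretical Bounds}\label{sec:bounds}
We first recall two known regions, one for the source and one for the channel. We then state the main theorem. Its proof combines an exact description of separate codes with a converse for joint codes that is tight in the worst case.

Call $P_{U\hat S|S}$ \emph{admissible} for $(D_b,D_e)$ if
\[
\E\, d_b(S,\hat S)\le D_b,\qquad \min_{t(\cdot)}\E\, d_e(S,t(U))\ge D_e .
\]
In the noiseless system of \cite[Cor.~4]{schieler}, such a law requires communication rate $I(S;U,\hat S)$ and key rate $I(S;\hat S|U)$. For $\lambda\in[0,1]$ let
\[
\Gamma_\lambda(D_b,D_e)=\min\ \lambda I(S;U,\hat S)+(1-\lambda)I(S;\hat S|U),
\]
where the minimum is over admissible laws and is $\infty$ if there are none. By the support lemma \cite{egk}, $|\mathcal U|\le|\mathcal S|+3$ suffices, and a time-sharing variable can be included in $U$. Hence the admissible pairs of mutual informations form a compact convex set, and $\Gamma_\lambda$ is lower semicontinuous.

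Let $\cC$ be the rate-equivocation region of the channel. For a finite channel \cite{ck}, it consists of the pairs $(r,r_s)$ such that
\begin{equation}\label{eq:ck}
0\le r_s\le r\le I(W;Y),\qquad r_s\le I(W;Y|V)-I(W;Z|V)
\end{equation}
for some $V-W-X-(Y,Z)$. For a Gaussian channel \cite{ekrem,liu,bustin}, it consists of the pairs with $0\le r_s\le r\le C$ and $r_s\le C_s$, where
\begin{equation}\label{eq:cs}
C=\log\det(I+A),\qquad C_s=\sum_{i}[\log\gamma_i]^+ ,
\end{equation}
and the $\gamma_i$ are the eigenvalues of $(I+B)^{-1}(I+A)$. In both cases $\cC$ is compact and convex. We use the two halves of these coding theorems in the following form.
\begin{itemize}
\item[(F1)] If $(r,r_s)\in\cC$, there are codes for independent uniform messages $M_s$ and $M_p$, with rates tending to $r_s$ and $r-r_s$, such that Bob decodes both with vanishing error probability and $I(M_s;Z^n)=o(n)$. In the Gaussian case every codeword can be made to satisfy \eqref{eq:power}.
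\item[(F2)] If $L-X^n-(Y^n,Z^n)$, with \eqref{eq:power} in the Gaussian case, then
$\frac1n\big(I(L;Y^n),[I(L;Y^n)-I(L;Z^n)]^+\big)\in\cC$.
\end{itemize}
Put
\[
C_\lambda=\max_{(r,r_s)\in\cC}\ \lambda r+(1-\lambda)r_s .
\]
Then $C_1$ is Bob's capacity $C$, and $C_0$ is the secrecy capacity $C_s$.

The performance of joint codes is governed by a different quantity.

\begin{defn}
An enhancement of two observations $(Y,Z)$ of $X$ is a channel $X-\tY-\tZ$ with $\tY\sqsupseteq Y$ and $Z\sqsupseteq\tZ$. Its cost under an input law $P_X$ is
\[
\omega_\lambda=\lambda I(X;\tY)+(1-\lambda)I(X;\tY|\tZ)=I(X;\tY)-(1-\lambda)I(X;\tZ).
\]
\end{defn}

For a finite channel, define
\begin{equation}\label{eq:omegaf}
\Omega_\lambda=\max_{P_X}\ \min_{\text{enhancements}}\ \omega_\lambda .
\end{equation}
Appendix~\ref{app:card} shows that one may take $\tY=(Y,\tZ)$ and $|\tilde{\mathcal Z}|\le|\mathcal X||\mathcal Y|+|\mathcal Z|+2$. For a Gaussian channel, define
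\begin{equation}\label{eq:omegag}
\Omega_\lambda=\min_{\tA\succeq A,\ \tA\succeq\tB,\ 0\preceq\tB\preceq B}\ \log\det(I+\tA)-(1-\lambda)\log\det(I+\tB).
\end{equation}
Passing to a degraded channel is a standard way to bound secrecy capacity \cite{liu,khisti}. At $\lambda=0$, the minimum in \eqref{eq:omegaf} is closely related to the unique information of \cite{broja}. Our main result gives these bounds an exact operational meaning.

\begin{thm}\label{thm:main}
For every finite channel, and every Gaussian channel under \eqref{eq:power},
\[
\kappa=\sup_{0\le\lambda\le1}\frac{\Omega_\lambda}{C_\lambda},
\]
where $0/0=1$ and $x/0=\infty$ for $x>0$. A finite channel has $\kappa=1$ if and only if, for every $P_X$, some enhancement satisfies
\begin{equation}\label{eq:crit}
\big(I(X;\tY),\,I(X;\tY|\tZ)\big)\in\cC .
\end{equation}
\end{thm}

\textbf{Remark}: The definition of $\kappa$ ranges over all problems, rates and block lengths. The proof shows that the worst case is already approached by symbol-by-symbol transmission at rate one, for suitably chosen distortion measures.

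\subsection{Separate Codes}
\begin{thm}\label{thm:sep}
For every problem and every finite or Gaussian channel, the following are equivalent.
\begin{itemize}
\item[(i)] $(R,D_b,D_e)$ is achievable by separate codes.
\item[(ii)] $R\,\Gamma_\lambda(D_b,D_e)\le C_\lambda$ for all $\lambda\in[0,1]$.
\item[(iii)] Some admissible law satisfies $\big(R\,I(S;U,\hat S),\,R\,I(S;\hat S|U)\big)\in\cC$.
\end{itemize}
\end{thm}

The converse uses the following form of the argument in \cite{schieler}.

\begin{lem}\label{lem:single}
Let $O$ and $O'$ be jointly distributed with $S^k$. Suppose that some function $\hat S^k$ of $O$ has average distortion at most $D_b$, and that no estimates $t_j(O',S^{j-1})$ have average distortion below $D_e$. Then
\[
k\,\Gamma_\lambda(D_b,D_e)\le\lambda I(S^k;O,O')+(1-\lambda)I(S^k;O|O').
\]
\end{lem}
\begin{IEEEproof}
Let $J$ be an independent uniform index in $\{1,\dots,k\}$. Set $S=S_J$, $\hat S=\hat S_J$ and $U=(J,O',S^{J-1})$. This law is admissible. Since the source is i.i.d.,
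\begin{align*}
kI(S;U,\hat S)&\le\sum_jI(S_j;O,O',S^{j-1})=I(S^k;O,O'),\\
kI(S;\hat S|U)&\le\sum_jI(S_j;O|O',S^{j-1})=I(S^k;O|O').
\end{align*}
\end{IEEEproof}

We also need a convexity fact. If $\mathcal A$ is a compact convex set of pairs with $0\le r_s\le r$, then
\begin{equation}\label{eq:dual}
\mathcal A\cap\cC\neq\emptyset\iff\min_{\mathcal A}\ \lambda r+(1-\lambda)r_s\le C_\lambda\ \text{ for all }\lambda\in[0,1].
\end{equation}
Indeed, by the form of $\cC$, if $\mathcal A$ misses $\cC$ then so does $\mathcal A+\mathbb R_+^2$. A line that strictly separates these two sets has a nonnegative normal.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
Assume (i). Computing $\hat S^k$ from $L$ instead of $\hat L$ changes Bob's distortion by $o(1)$. Apply Lemma~\ref{lem:single} with $O=L$ and $O'=Z^n$. By $S^k-L-Z^n$ and Fano's inequality,
\begin{align*}
I(S^k;L,Z^n)&\le H(L)\le I(L;Y^n)+o(n),\\
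I(S^k;L|Z^n)&\le H(L|Z^n)\le I(L;Y^n)-I(L;Z^n)+o(n).
\end{align*}
Now (F2) and lower semicontinuity give (ii). By \eqref{eq:dual}, (ii) implies (iii).

Appendix~\ref{app:ach} proves that (iii) implies (i). The idea is as follows. Each source block is described by a coarse index and a fine index. Causal disclosure reveals the coarse index as the block unfolds, so that index cannot hide the fine index of the same block. We therefore send each fine index together with the coarse index of the \emph{next} block, about which nothing has yet been disclosed.
\end{IEEEproof}

\subsection{Joint Codes}
\begin{thm}\label{thm:joint}
Fix a finite or Gaussian channel and $\lambda\in[0,1]$.
\begin{itemize}
\item[(a)] In every problem, every achievable triple satisfies $R\,\Gamma_\lambda(D_b,D_e)\le\Omega_\lambda$.
\item[(b)] If $0\le c<\Omega_\lambda$, there is a problem in which symbol-by-symbol transmission achieves a triple $(1,D_b,D_e)$ with $\Gamma_\lambda(D_b,D_e)>c$.
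\end{itemize}
\end{thm}

For part (b) we fit the distortion measures to the channel, in the spirit of Gastpar, Rimoldi and Vetterli \cite{gastpar}.

\begin{lem}\label{lem:match}
Let $Y$ and $Z$ be observations of a finite-valued $S$, and let $c\ge0$. Suppose that every enhancement $S-\tY-\tZ$ of $(Y,Z)$ has cost $\omega_\lambda>c$. Then there are $d_b$ and $d_e$ on finite alphabets such that $\Gamma_\lambda(D_b,D_e)>c$ for
\[
D_b=\min_{\hat s(\cdot)}\E\, d_b(S,\hat s(Y)),\qquad D_e=\min_{t(\cdot)}\E\, d_e(S,t(Z)).
\]
\end{lem}
\begin{IEEEproof}
Assume that $P_S$ has full support. For an observation $O$, let $\mu_O$ be the law of the posterior $P_{S|O}$. It is a probability measure on the simplex with mean $P_S$, and every such measure arises in this way. Write $\mu(f)=\int f\,d\mu$.

Call $f(p)=\min_t\sum_sp(s)d(s,t)$ a \emph{risk function} when $d\ge0$ and $t$ ranges over a finite set. Nonnegative combinations of risk functions are risk functions, by taking products of the action sets. Blackwell's theorem \cite{blackwell} states that $O\sqsupseteq O'$ if and only if $\mu_O(f)\le\mu_{O'}(f)$ for all risk functions $f$.

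Let $\mathcal K$ be the set of pairs $(\alpha,\beta)$ of probability measures with mean $P_S$ such that $\alpha(f)\le\beta(f)$ for all risk functions and
\[
\lambda H(S)-\alpha(H)+(1-\lambda)\beta(H)\le c .
\]
Here $H$ is the entropy function on the simplex. The set $\mathcal K$ is convex and weakly compact. Its members are the posterior laws of the chains $S-\tY-\tZ$ with cost at most $c$.

By hypothesis, none of these chains is an enhancement. So for each $(\alpha,\beta)\in\mathcal K$ there are risk functions $f$ and $g$, one of which may be zero, with
\[
G_{f,g}(\alpha,\beta):=\alpha(f)-\mu_Y(f)+\mu_Z(g)-\beta(g)>0 .
\]
Each $G_{f,g}$ is continuous and affine. By compactness, finitely many of them suffice to cover $\mathcal K$. Together they map $\mathcal K$ to a compact convex set that misses the nonpositive orthant. A separating hyperplane then gives a nonnegative combination, and hence a single pair $(f,g)$, with $G_{f,g}>0$ on all of $\mathcal K$.

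Let $d_b$ and $d_e$ be the distortion measures defining $f$ and $g$. Then $D_b=\mu_Y(f)$ and $D_e=\mu_Z(g)$. Every admissible law has $G_{f,g}(\mu_{U\hat S},\mu_U)\le0$, so $(\mu_{U\hat S},\mu_U)\notin\mathcal K$. Since $(U,\hat S)\sqsupseteq U$, it is the cost constraint that fails. Hence $\Gamma_\lambda(D_b,D_e)>c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:joint} for finite channels]
(a) Fix an enhancement, and a code whose distortions are $D_b'$ and $D_e'$. Feed $X^n$ into the memoryless enhanced channel. Since $\tY^n\sqsupseteq Y^n$ and $Z^n\sqsupseteq\tZ^n$, Lemma~\ref{lem:single} applies with $O=\tY^n$ and $O'=\tZ^n$. Therefore
\begin{align}
k\,\Gamma_\lambda(D_b',D_e')&\le\lambda I(X^n;\tY^n)+(1-\lambda)I(X^n;\tY^n|\tZ^n)\notag\\
&\le\sum_{i=1}^n\omega_\lambda(P_{X_i})\ \le\ n\,\omega_\lambda\Big(\frac1n\sum_{i=1}^nP_{X_i}\Big).\label{eq:conv}
\end{align}
The second step uses memorylessness. The third uses the concavity of $I(X;\tY)$ and $I(X;\tY|\tZ)$ in $P_X$.

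Letting $n\to\infty$ gives $R\,\Gamma_\lambda\le\inf\max_{P_X}\omega_\lambda$, with the infimum over finite enhancements. Choosing between two enhancements at random, and revealing the choice in both outputs, gives an enhancement whose cost is the average of the two. The cost is also continuous and concave on the compact set of input laws. By Fan's minimax theorem \cite{fan} the infimum and maximum can be exchanged, which gives $\Omega_\lambda$.

(b) Let $S=X$ have the maximizing law in \eqref{eq:omegaf}. By Appendix~\ref{app:card}, the hypothesis of Lemma~\ref{lem:match} holds. Send $X_j=S_j$. The triples $(S_j,Y_j,Z_j)$ are i.i.d., so Eve's best estimate of $S_j$ depends only on $Z_j$. The distortions in Lemma~\ref{lem:match} are therefore achieved at rate one.
\end{IEEEproof}

The Gaussian case is proved in Section~\ref{sec:mmf}.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\kappa^*$ be the supremum in the theorem. Since $\Omega_1=C_1$, we have $\kappa^*\ge1$.

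Suppose $\kappa^*<\infty$. By Theorem~\ref{thm:joint}(a), every achievable triple satisfies $(R/\kappa^*)\Gamma_\lambda\le C_\lambda$ for all $\lambda$. By Theorem~\ref{thm:sep}, separate codes achieve rate $R/\kappa^*$.

Conversely, let $1\le c<\kappa^*$. Then $cC_\lambda<\Omega_\lambda$ for some $\lambda$. Theorem~\ref{thm:joint}(b) gives an achievable triple $(1,D_b,D_e)$ with $\Gamma_\lambda>cC_\lambda$. By Theorem~\ref{thm:sep}, separate codes do not achieve $(1/c,D_b,D_e)$. Hence $\kappa=\kappa^*$.

For a finite channel, $\kappa=1$ thus means that $\min\omega_\lambda\le C_\lambda$ for every $P_X$ and every $\lambda$. This is equivalent to \eqref{eq:crit}, by \eqref{eq:dual} applied to the compact convex set in Appendix~\ref{app:card}.\hfill$\blacksquare$

\medskip
For many finite channels the criterion has a simple form.

\begin{cor}\label{cor:finite}
The following hold for a finite channel.
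\begin{itemize}
\item[(a)] If $Y\sqsupseteq Z$ or $Z\sqsupseteq Y$, then $\kappa=1$.
\item[(b)] The converse of (a) holds if $|\mathcal X|=2$. It also holds if Bob's capacity-achieving input is unique and has full support, and no $2\times2$ minor of $P_{Z|X}$ is zero.
\item[(c)] $\kappa=\infty$ if and only if $C_s=0$ and $Z\not\sqsupseteq Y$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
(a) Take $\tY=Y$, with $\tZ$ a degraded copy of $Z$ in the first case and $\tZ=Y$ in the second. The pairs in \eqref{eq:crit} are $(I(X;Y),I(X;Y)-I(X;Z))$ and $(I(X;Y),0)$, and both lie in $\cC$.

(b) If $C=0$ then $Z\sqsupseteq Y$. Otherwise, under either hypothesis, the capacity-achieving input $P^*$ is unique and has full support. In particular, the rows of $P_{Y|X}$ are distinct.

Take an enhancement satisfying \eqref{eq:crit} at $P^*$. Then $I(X;\tY)\le C=I(X;Y)$, and equality in data processing gives $Y\sqsupseteq\tY\sqsupseteq\tZ$. The corresponding variables in \eqref{eq:ck} have $I(W;Y)=C$. Their input law is therefore $P^*$, and $I(X;Y|W)=0$, so $X$ is a function of $W$. Hence
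\begin{align*}
C-I(X;\tZ)&\le I(X;Y|V)-I(X;Z|V)\\
&\le I(X;Y|V)-I(X;\tZ|V)\ \le\ C-I(X;\tZ),
\end{align*}
where the last step is $I(V;\tZ)\le I(V;Y)$. All three inequalities are equalities.

If $H(X|V)=0$, then $I(X;\tZ)=I(X;Y)$, and so $Z\sqsupseteq\tZ\sqsupseteq Y$.

Otherwise, some value $v$ leaves two inputs $x\neq x'$ possible, and $I(X;Z|V=v)=I(X;\tZ|V=v)$. Thus $\tZ$, generated from $Z$, is sufficient for distinguishing $x$ from $x'$. If $|\mathcal X|=2$, this says that $\tZ\sqsupseteq Z$. In general, it says that all letters $z$ that can produce a given $\tilde z$ have proportional vectors $(P_{Z|X}(z|x),P_{Z|X}(z|x'))$. When no minor vanishes there is only one such letter, and again $\tZ\sqsupseteq Z$. Hence $Y\sqsupseteq Z$.

(c) We have $\Omega_\lambda\le C$ and $C_\lambda\ge C_s$, so $\kappa$ is finite when $C_s>0$. It is also finite when $Z\sqsupseteq Y$, by (a). Now let $C_s=0$ and $\kappa<\infty$. Then $\Omega_0=0$, so some enhancement has $I(X;\tY|\tZ)=0$ under the uniform input. This gives $Z\sqsupseteq\tZ\sqsupseteq\tY\sqsupseteq Y$.
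\end{IEEEproof}

\subsection*{Example: a binary symmetric channel to Bob and an erasure channel to Eve}
Let Bob's crossover probability be $0.1$ and Eve's erasure probability be $0.36$. Eve's channel is less noisy than Bob's \cite{egk}, so $C_s=0$. Take a uniform binary source and Hamming distortion at both receivers. Uncoded transmission achieves $(D_b,D_e)=(0.1,0.18)$. By Theorem~\ref{thm:sep}, separate codes require $I(S;\hat S|U)=0$, which forces $D_e\le D_b$. They cannot achieve this pair at any positive rate.

\section{Main Results for Gaussian Channels and MMF}\label{sec:mmf}
\subsection{General Gaussian Channel}
The minimum in \eqref{eq:omegag} is over Gaussian enhancements only. The next lemma, proved in Appendix~\ref{app:ext}, shows that other enhancements do no better.

\begin{lem}\label{lem:ext}
Let $X\sim\mathcal{CN}(0,I)$. Let $S_{(i)}$ be the cell containing $X$ in the $i$th of a nested sequence of finite partitions that generate the Borel sets. Regard $Y$ and $Z$ as observations of $S_{(i)}$. Then
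\[
\liminf_{i\to\infty}\ \inf\ \big[I(S_{(i)};\tY)-(1-\lambda)I(S_{(i)};\tZ)\big]\ge\Omega_\lambda ,
\]
where the infimum is over all enhancements $S_{(i)}-\tY-\tZ$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:joint} for Gaussian channels]
(a) Let $(\tA,\tB)$ attain \eqref{eq:omegag}. Let $\tZ$ have gain $\tB$, and let $\tY$ consist of $\tZ$ and a further observation with gain $\tA-\tB$ and independent noise. This is an enhancement.

If $\E[XX^\dagger]\preceq I$, the estimate $(I+\tB)^{-1}\tB^{1/2}\tZ$ of $X$ has error second moment at most $(I+\tB)^{-1}$. The Gaussian bound on entropy gives
\[
I(X;\tY)\le\log\det(I+\tA),\qquad I(X;\tY|\tZ)\le\log\frac{\det(I+\tA)}{\det(I+\tB)} .
\]
Substituting these in \eqref{eq:conv} proves (a).

(b) By Lemma~\ref{lem:ext}, the source $S=S_{(i)}$ satisfies the hypothesis of Lemma~\ref{lem:match} for large $i$. Alice draws $X_j$ from the Gaussian law conditioned on the cell $S_j$. This meets \eqref{eq:power}, and the proof ends as for finite channels.
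\end{IEEEproof}

For positive definite matrices $F$ and $F'$, define
\[
F\wedge F'=F^{1/2}\min\big(I,F^{-1/2}F'F^{-1/2}\big)F^{1/2},
\]
where the minimum is applied to the eigenvalues. This matrix lies below both $F$ and $F'$. It need not lie above every common lower bound of the two, and this is why separation can fail.

\begin{thm}\label{thm:gauss}
The following hold for a Gaussian channel under \eqref{eq:power}.
\begin{itemize}
\item[(a)] $\kappa=1$ if and only if
\begin{equation}\label{eq:meet}
(I+A)\wedge(I+B)\succeq I .
\end{equation}
\item[(b)] $\kappa\le2$. The supremum of $\kappa$ over channels with $M=2$ equals $2$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Part (b) is proved in Appendix~\ref{app:two}. For (a), put $F_*=(I+A)\wedge(I+B)$. By \eqref{eq:cs}, $\log\det F_*=C-C_s$. Also $C_\lambda=\lambda C+(1-\lambda)C_s$.

If $F_*\succeq I$, the choice $\tA=A$ and $\tB=F_*-I$ is feasible in \eqref{eq:omegag}. It gives $\Omega_\lambda\le C_\lambda$ for all $\lambda$, so $\kappa=1$.

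For the converse, let $F_1\succeq I+A$ and $0\prec F_2\preceq I+B$, with $F_2\preceq F_1$. By the Courant--Fischer theorem, the ordered eigenvalues of $F_2^{-1}F_1$ are at least $\max(1,\gamma_i)$. Hence
\begin{equation}\label{eq:cf}
\log\det F_1-\log\det F_2\ge C_s .
\end{equation}
Suppose $\kappa=1$, and let $(\tA,\tB)$ attain $\Omega_{1/2}$. Then
\[
\log\det(I+\tA)+\log\frac{\det(I+\tA)}{\det(I+\tB)}\le C+C_s .
\]
The first term is at least $C$, and the second is at least $C_s$ by \eqref{eq:cf}. Thus $\tA=A$ and $\log\det(I+\tB)=C-C_s$. By \eqref{eq:cf} with $F_1=I+A$, both $I+\tB$ and $F_*$ maximize $\log\det$ over the positive definite common lower bounds of $I+A$ and $I+B$. This set is convex and $\log\det$ is strictly concave, so $F_*=I+\tB\succeq I$.
\end{IEEEproof}

\textbf{Remark}: Condition \eqref{eq:meet} holds if $A$ and $B$ commute or are ordered. Since $(F\wedge F')^{-1}\preceq F^{-1}+F'^{-1}$, it also holds whenever $A\succeq I$ and $B\succeq I$. Separation is therefore optimal on an open set of nondegraded Gaussian channels, in contrast with Corollary~\ref{cor:finite}(b).

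\textbf{Remark}: The bound $\kappa\le2$ extends to per-mode and total power constraints. Along a subsequence, the average input second moments of a sequence of codes converge to an allowed matrix $Q$. Apply the theorem with $Q+\epsilon I$, and let $\epsilon\to0$ in Theorem~\ref{thm:sep}(ii).

\subsection{Fixed MMF Channel}
The matrices in \eqref{eq:mmf} commute, because Bob's channel is a multiple of a unitary matrix. Theorems~\ref{thm:sep} and~\ref{thm:gauss} then solve the lossy problem of \cite{song} for this channel.

\begin{cor}\label{cor:mmf}
Consider a fixed MMF channel, known to Alice, under \eqref{eq:power} with $Q=I$. In every problem, $(R,D_b,D_e)$ is achievable if and only if some $P_{U\hat S|S}$ with $|\mathcal U|\le|\mathcal S|+3$ satisfies
\begin{align*}
R\,I(S;U,\hat S)&\le M\log(1+\mathrm{SNR}),\\
R\,I(S;\hat S|U)&\le\sum_{m=1}^M\left[\log\frac{1+\mathrm{SNR}}{1+\mathrm{SNR}^e\phi_m}\right]^+,\\
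D_b&\ge\E\, d_b(S,\hat S),\\
D_e&\le\min_{t(\cdot)}\E\, d_e(S,t(U)).
\end{align*}
\end{cor}

The corollary allows Eve to be stronger than Bob in some modes and weaker in others.

\section{Numerical Results}\label{sec:num}
In this section rates are in bits and $h$ is the binary entropy function.

Consider the MMF channel of Corollary~\ref{cor:mmf}, a uniform binary source, and Hamming distortion at both receivers. Fix $D_b<1/2$ and operate at the largest possible rate, $R=C/(1-h(D_b))$. The largest distortion that can be forced on Eve is then
\begin{equation}\label{eq:bin}
D_e=D_b+\frac{C_s}{C}\Big(\frac12-D_b\Big).
\end{equation}
To see this, note that the first constraint in Corollary~\ref{cor:mmf} reads $H(S|U,\hat S)\ge h(D_b)$. It forces $S\oplus\hat S$ to be $\mathrm{Bern}(D_b)$ and independent of $(U,\hat S)$. Eve's error probability $p_U$ given $U$ therefore lies in $[D_b,1/2]$. The second constraint reads
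\[
\E\, h(p_U)-h(D_b)\le\frac{C_s}{C}\big(1-h(D_b)\big).
\]
Bounding $h$ below by its chord on $[D_b,1/2]$ shows that $\E\,p_U$ is at most \eqref{eq:bin}. Equality holds when $U$ is $\hat S$ erased with probability $C_s/C$.

Take $M=4$, $\mathrm{SNR}=20$~dB and $\Phi=\operatorname{diag}(1,34,67,100)/50.5$. Then $C=26.63$, and $D_b=0.11$ gives $R=53.3$. The values of \eqref{eq:bin} are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
$\mathrm{SNR}^e$ & Degraded & $C_s$ & $D_e$\\ \hline
10 dB & yes & 15.21 & 0.333\\
20 dB & no & 5.65 & 0.193\\ \hline
\end{tabular}
\end{center}

For a Gaussian channel on which separation fails, let $A=3uu^\dagger$ and $B=3vv^\dagger$, where $u,v\in\mathbb C^2$ are unit vectors with $|u^\dagger v|^2=1/2$. Then $C=2$ and $C_s=1.466$. The only positive semidefinite matrix below both $A$ and $B$ is zero, so \eqref{eq:meet} would force $C_s=C$. Hence $\kappa>1$.

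\section{Conclusion}\label{sec:conc}
We have computed the worst-case rate loss of separate coding for lossy transmission with causal disclosure of the source, over all finite channels and all Gaussian channels with a covariance constraint. The loss is the largest ratio between a bound from degraded enhancements and the rate-equivocation region. It can be infinite for finite channels, it is at most a factor of two for Gaussian channels, and there is no loss for the fixed MMF channel with $Q=I$.

When $\kappa>1$, our results bound the region of an individual problem but do not determine it in general. We have also assumed that Alice knows Eve's channel and that only the source is disclosed. Removing these assumptions is left open.

\appendices
\section{Achievability in Theorem~\ref{thm:sep}}\label{app:ach}
The source code is the likelihood encoder of \cite{schieler}. Using one message to hide another is the idea of secure multiplex coding \cite{multiplex}, and chaining across blocks is familiar from wiretap coding \cite{sasoglu}.

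Fix a law satisfying (iii). Take the codes of (F1) for the pair in (iii), and let $k=\lfloor Rn\rfloor$. Per source symbol, the rates of $M_p$ and $M_s$ tend to $I(S;U)$ and $I(S;\hat S|U)$.

Now modify the law. With probability $\delta$, independently of everything else, replace $U$ by a new symbol and $\hat S$ by a constant. Both mutual informations are multiplied by $1-\delta$, and both distortions change by $O(\delta)$. Each mutual information is now either zero or strictly below the corresponding message rate.

\emph{Source code.} Draw codewords $u^k(m_p)$ i.i.d.\ from $P_U$. Draw codewords $\hat s^k(m_p,m_s)$ from $P_{\hat S|U}^k$ given $u^k(m_p)$. In the \emph{ideal law}, $M_p$ and $M_s$ are independent and uniform, and $S^k$ is generated from the two codewords through $P_{S|U\hat S}^k$.

The soft covering lemma \cite{cuff} states that a random codebook whose rate exceeds the mutual information reproduces the memoryless output law, with vanishing expected total variation. The same holds conditionally on an i.i.d.\ sequence, with the conditional mutual information. When the mutual information is zero, the output law is exact at any rate. Apply this to the fine layer and then to the coarse layer, and use the law of large numbers. We obtain codebooks with the following properties under the ideal law.
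\begin{enumerate}
\item The law of $(M_p,S^k)$ is within $o(1)$ in total variation of the law in which $S^k$ is generated from $u^k(M_p)$ through $P_{S|U}^k$.
\item The law of $S^k$ is within $o(1)$ of $P_S^k$.
\item The average distortion of $\hat s^k(M_p,M_s)$ tends to $\E\,d_b(S,\hat S)$.
\item With $\rho(u)=\min_t\E[d_e(S,t)|U=u]$, the average $\frac1k\sum_j\E\,\rho(u_j(M_p))$ tends to $\E\,\rho(U)$.
\end{enumerate}
Alice encodes a source block by sampling $(M_p,M_s)$ from its ideal conditional law given $S^k$.

\emph{Transmission.} Alice encodes $m$ source blocks $S(1),\dots,S(m)$ and uses $m+1$ channel blocks. Channel block $\ell\in\{0,\dots,m\}$ carries
\[
\big(M_s(\ell),\,M_p(\ell+1)\big),
\]
where $M_s(0)$ and $M_p(m+1)$ are independent uniform dummy messages. Bob decodes all messages and outputs the corresponding codewords $\hat s^k$. This is a separate code.

By property 2, for fixed $m$ the law of the whole system is within $o(1)$ of the law in which every block is ideal. Distortions are bounded, so it suffices to analyze the latter. There, (F1) and property 3 give Bob's distortion.

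\emph{Eve's distortion.} Let $O_\ell$ consist of all of Eve's channel blocks and the source blocks before $\ell$. Apart from $Z(\ell)$, no component of $O_\ell$ involves $M_s(\ell)$ or $M_p(\ell+1)$. Hence
\[
I\big(S(\ell);O_\ell\,\big|\,M_p(\ell)\big)\le I\big(M_s(\ell);O_\ell\,\big|\,M_p(\ell)\big)=I\big(M_s(\ell);Z(\ell)\big)=o(k).
\]
Drop the block index. The chain rule gives $\frac1k\sum_jI(S_j;O_\ell|M_p,S^{j-1})\to0$. By Pinsker's and Jensen's inequalities, adding $O_\ell$ to $(M_p,S^{j-1})$ lowers the best average distortion by only $o(1)$. By properties 1 and 4, the best average distortion from $(M_p,S^{j-1})$ tends to $\E\,\rho(U)$, which is at least $D_e-O(\delta)$.

The overall rate tends to $Rm/(m+1)$. A diagonal sequence with $m\to\infty$ and $\delta\to0$ completes the proof.

\section{Reduction to Finite Enhancements}\label{app:card}
Fix $P_X$ and an enhancement with arbitrary alphabets, possibly defined only on the support of $P_X$. A fine enough finite quantization of $\tZ$ loses arbitrarily little of $I(X;\tZ)$. Next, generate a copy of $Y$ from $\tY$ and replace $\tY$ by $(Y,\tZ)$. This does not increase $I(X;\tY)$.

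The enhancement is now described by channels $J(y,\tilde z|x)$ and $K(\tilde z|z)$ with
\[
\sum_{\tilde z}J(y,\tilde z|x)=P_{Y|X}(y|x),\qquad\sum_yJ(y,\tilde z|x)=\sum_zP_{Z|X}(z|x)K(\tilde z|z).
\]
For $x$ outside the support, define $J$ as the product of these two marginals.

Multiply all entries of $J$ and $K$ that belong to a letter $\tilde z$ by a weight $w(\tilde z)\ge0$. The second equation is preserved. The first equation and the normalization of $K$ are $|\mathcal X||\mathcal Y|+|\mathcal Z|$ linear conditions on $w$. The entropies $H(X|\tZ)$ and $H(X|Y,\tZ)$ are also linear in $w$. By Carath\'eodory's theorem for cones, all of these can be preserved with at most $|\mathcal X||\mathcal Y|+|\mathcal Z|+2$ nonzero weights.

The pairs $(I(X;\tY),I(X;\tY|\tZ))$ obtained from such $(J,K)$ therefore form a compact set. It is convex by time-sharing, and it contains a minimizer of each $\omega_\lambda$.

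\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
We interpolate along Gaussian noise whose covariance is chosen from the optimality conditions of \eqref{eq:omegag}. Monotone path arguments of this type have been used for other extremal inequalities; see \cite{wang}.

Let $O$ be an observation of $X$ with $I(X;O)<\infty$. Let $K\succ0$, and let $N\sim\mathcal{CN}(0,K)$ be independent of $(X,O)$. For $t>0$ put
\[
\hat N=\E[N|X+\sqrt tN,O],\qquad\Delta_O(K)=\frac1t\E[\hat N\hat N^\dagger]-\frac K{1+t}.
\]
The dependence of $\Delta_O(K)$ on $t$ is suppressed. We need three properties.

\emph{1) Integral formula.} By de Bruijn's identity, $\tr K^{-1}\Delta_O(K)$ is the derivative in $t$ of
\[
h(X+\sqrt tN|O)-\log\det\big(\pi e(1+t)K\big),
\]
where $h$ is differential entropy. This function tends to $0$ as $t\to\infty$, and to $h(X|O)-\log\det(\pi eK)$ as $t\to0$. Hence
\begin{equation}\label{eq:debruijn}
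I(X;O)=-\log\det K+\int_0^\infty\tr K^{-1}\Delta_O(K)\,dt .
\end{equation}

\emph{2) Stability.} Let $\Sigma\succ0$ be the error covariance of $\E[X|O]$. Estimating $N$ linearly from $X-\E[X|O]+\sqrt tN$ shows that
\[
\Delta_O(K)\succeq\Delta^{\rm lin}:=K(\Sigma+tK)^{-1}K-\frac K{1+t}.
\]
By \eqref{eq:debruijn},
\[
\int_0^\infty\tr K^{-1}\big(\Delta_O(K)-\Delta^{\rm lin}\big)\,dt=I(X;O)+\log\det\Sigma .
\]
Thus $\Delta_O(K)$ is absolutely integrable. Moreover, $\int_0^\infty\|\Delta_O(K)\|\,dt\to0$ along any sequence of observations with $\Sigma\to K$ and $I(X;O)\to-\log\det K$.

\emph{3) Comparison.} If $O\sqsupseteq O'$, $K\preceq K'$, $\Lambda\succeq0$ and $\Lambda(K'-K)=0$, then
\begin{equation}\label{eq:compare}
\tr\Lambda\Delta_O(K)\ge\tr\Lambda\Delta_{O'}(K').
\end{equation}
To prove this, write $N'=N+N''$ with an independent $N''\sim\mathcal{CN}(0,K'-K)$. Then $\Lambda^{1/2}N'=\Lambda^{1/2}N$ and $\tr\Lambda K'=\tr\Lambda K$. The pair $(X+\sqrt tN',O')$ can be generated from $(X+\sqrt tN,O)$ using independent randomness. The conditional mean of $\Lambda^{1/2}N$ given the former pair therefore has the smaller second moment.

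\emph{Optimality conditions.} Assume first that $B\succ0$. Put $K_Y=(I+A)^{-1}$ and $K_Z=(I+B)^{-1}$. In the variables $K_1=(I+\tA)^{-1}$ and $K_2=(I+\tB)^{-1}$, problem \eqref{eq:omegag} is to minimize
\[
-\log\det K_1+(1-\lambda)\log\det K_2
\]
subject to $0\prec K_1\preceq K_Y$, $K_1\preceq K_2$ and $K_Z\preceq K_2\preceq I$. The minimum is attained. The constraints are affine and strictly feasible, so the Karush--Kuhn--Tucker conditions hold at a minimizer. That is, there are $\Lambda_1,\dots,\Lambda_4\succeq0$ with
\begin{gather*}
K_1^{-1}=\Lambda_1+\Lambda_2,\qquad(1-\lambda)K_2^{-1}=\Lambda_2+\Lambda_3-\Lambda_4,\\
\Lambda_1(K_Y-K_1)=\Lambda_2(K_2-K_1)=\Lambda_3(K_2-K_Z)=\Lambda_4(I-K_2)=0 .
\end{gather*}

\emph{The bound.} Take any enhancement $S_{(i)}-\tY-\tZ$, generated from $S_{(i)}$ conditionally independently of $X$. In the same way, generate $Y_{(i)}$ and $Z_{(i)}$ from $S_{(i)}$ through $P_{Y|S_{(i)}}$ and $P_{Z|S_{(i)}}$. Each of these observations has the same mutual information with $X$ as with $S_{(i)}$. As observations of $X$, they satisfy $\tY\sqsupseteq Y_{(i)}$, $\tY\sqsupseteq\tZ$ and $Z_{(i)}\sqsupseteq\tZ$. A constant observation has $\Delta(I)=0$. So \eqref{eq:compare} gives
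\begin{align*}
\tr\Lambda_1\Delta_{\tY}(K_1)&\ge\tr\Lambda_1\Delta_{Y_{(i)}}(K_Y),&
\tr\Lambda_2\Delta_{\tY}(K_1)&\ge\tr\Lambda_2\Delta_{\tZ}(K_2),\\
\tr\Lambda_3\Delta_{\tZ}(K_2)&\le\tr\Lambda_3\Delta_{Z_{(i)}}(K_Z),&
\tr\Lambda_4\Delta_{\tZ}(K_2)&\ge0 .
\end{align*}
Combining these with \eqref{eq:debruijn},
\begin{align*}
&I(X;\tY)-(1-\lambda)I(X;\tZ)-\Omega_\lambda\\
&\qquad=\int_0^\infty\big[\tr(\Lambda_1+\Lambda_2)\Delta_{\tY}(K_1)-\tr(\Lambda_2+\Lambda_3-\Lambda_4)\Delta_{\tZ}(K_2)\big]dt\\
&\qquad\ge\int_0^\infty\big[\tr\Lambda_1\Delta_{Y_{(i)}}(K_Y)-\tr\Lambda_3\Delta_{Z_{(i)}}(K_Z)\big]dt .
\end{align*}
The last integral does not depend on the enhancement, and we claim that it tends to zero. First, $I(X;Y_{(i)})=I(S_{(i)};Y)\to I(X;Y)=-\log\det K_Y$. Second, $\E[X|Y_{(i)}]$ has the law of $\E\big[\E[X|S_{(i)}]\,\big|\,Y\big]$, which tends to $\E[X|Y]$ in mean square by martingale convergence. So the error covariance tends to $K_Y$. The same holds for $Z_{(i)}$, and property 2 proves the claim.

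If $B$ is singular, replace it by $B+\epsilon I$. This enlarges the set of enhancements, so the bound holds with the corresponding value of \eqref{eq:omegag}. As $\epsilon\to0$, the minimizers stay bounded and their limit points are feasible for $B$. The value therefore tends to $\Omega_\lambda$.

\section{Proof of Theorem~\ref{thm:gauss}(b)}\label{app:two}
\emph{Upper bound.} We construct a feasible pair in \eqref{eq:omegag} with
\begin{equation}\label{eq:target}
\log\det(I+\tA)\le2C,\qquad\log\frac{\det(I+\tA)}{\det(I+\tB)}\le2C_s .
\end{equation}
This gives $\Omega_\lambda\le2C_\lambda$ for all $\lambda$. We may assume $A,B\succ0$. The general case follows by adding $\epsilon I$ to both and taking a limit point, since \eqref{eq:target} keeps $\tA$ bounded.

Apply to all matrices a congruence that takes $I+A$ to the identity and $I+B$ to a diagonal matrix. Keep the names $A,B,\tA,\tB$, and let $P\succ0$ be the image of the original identity. Then
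\[
P+A=I,\qquad A-B=D-D',
\]
where $D,D'\succeq0$ are diagonal, $DD'=0$ and $D\prec I$. In these coordinates,
\[
C=-\log\det P,\qquad C_s=-\log\det(I-D).
\]

Let $\Pi$ be the orthogonal projection onto the range of $D$, and let $J=2\Pi-I$. Define
\[
T=(A+D')^{-1}A,\qquad B_0=T^\dagger BT,\qquad V=\tfrac12(A-B_0).
\]
Since $B\preceq A+D'$, we have $0\prec B_0\preceq A(A+D')^{-1}A\preceq A$. Hence
\[
0\preceq V\preceq A/2,\qquad A-V\succeq B_0 .
\]
Since $D'\Pi=0$, we have $T\Pi=\Pi$. It follows that $\Pi V\Pi=D/2$ and $\Pi BT=\Pi B_0$. Also $BT=A-DT$, so $(I-\Pi)BT=(I-\Pi)A$. Together these give
\begin{equation}\label{eq:bt}
BT=(A-V)-JV .
\end{equation}

Now set
\[
\tB=BT(A-V)^{-1}T^\dagger B,\qquad\tA=\tB+2D .
\]
Then $0\preceq\tB\preceq BTB_0^{-1}T^\dagger B=B$ and $\tA\succeq\tB$. Expand $\tB$ using \eqref{eq:bt}, and use $(I+J)V(I+J)=2D$. The result is
\[
\tA=A+JWJ,\qquad W=V+V(A-V)^{-1}V\succeq0 .
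\]
Thus $\tA\succeq A$, and the pair is feasible. Moreover, $P+\tA=J(I+W)J$.

We bound $W$ on both sides. From $V\preceq A/2$,
\[
W=A(A-V)^{-1}A-A\preceq A .
\]
From $A\preceq I$,
\[
I+W\succeq I+V+V(I-V)^{-1}V=(I-V)^{-1}.
\]
The first bound and the inequality $p(2-p)\le1$ give
\[
\frac{\det(P+\tA)}{\det P}\le\frac{\det(2I-P)}{\det P}\le\frac1{(\det P)^2}=e^{2C}.
\]
The second bound, with $JD^{1/2}=D^{1/2}$ and $\Pi V\Pi=D/2$, gives
\[
D^{1/2}(P+\tA)^{-1}D^{1/2}\preceq D^{1/2}(I-V)D^{1/2}=D-\tfrac12D^2 .
\]
Therefore
\[
\frac{\det(P+\tB)}{\det(P+\tA)}=\det\big(I-2D^{1/2}(P+\tA)^{-1}D^{1/2}\big)\ge\det(I-D)^2=e^{-2C_s}.
\]
In the original coordinates these two determinant bounds are \eqref{eq:target}.

\emph{Sharpness.} Let $A=\epsilon uu^\dagger$ and $B=\epsilon b\,vv^\dagger$, where $u,v\in\mathbb C^2$ are unit vectors with $|u^\dagger v|^2=1-\lambda$ and $0<\lambda<1$. A feasible $\tB$ has the form $\epsilon\beta vv^\dagger$ with $0\le\beta\le b$.

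Let $x(\beta)$ be the largest eigenvalue of $uu^\dagger-\beta vv^\dagger$. It lies in $(\lambda,1]$, satisfies $\beta=x(1-x)/(x-\lambda)$, and tends to $\lambda$ as $\beta\to\infty$. As $\epsilon\to0$, the secrecy capacity for the gains $(A,\tB)$ is $\epsilon x(\beta)+O(\epsilon^2)$, uniformly in $\beta\in[0,b]$. Applying \eqref{eq:cf} with $\tB$ in place of $B$ gives
\[
\liminf_{\epsilon\to0}\frac{\Omega_\lambda}{\epsilon}\ge\inf_{\beta\ge0}\ \big[x(\beta)+\lambda\beta\big].
\]
With $y=x(\beta)-\lambda>0$,
\[
x(\beta)+\lambda\beta=(1-\lambda)\Big(y+2\lambda+\frac{\lambda^2}{y}\Big)\ge4\lambda(1-\lambda).
\]
On the other hand, $C_\lambda/\epsilon\to\lambda+(1-\lambda)x(b)$, which is less than $2\lambda$ for large $b$. So $\kappa\ge2(1-\lambda)$ for suitable $b$ and $\epsilon$. Letting $\lambda\to0$ completes the proof.

\end{document}
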